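# The separation between two-layer neural networks and linear methods is a factor of the width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much two-layer neural networks gain over linear methods on their own variation (Barron) ball. Let $e_m$ be the worst-case squared error of networks with $m$ neurons, and $\omega_m$ that of the best $m$ fixed features. For inputs uniform on $\mathbb S^{d-1}$, every activation function and every $m\le 2^d$, we prove
$$c\,\omega_{Cmd\log d}\le m\,e_m\le C\,\omega_{m/5}$$
with absolute constants. The lower bound holds against arbitrary sums of $m$ ridge functions. It follows from an incompressibility theorem: a narrower network captures almost none of the high-degree part of a random network. As a consequence, we find the exact order of $e_m$, jointly in the width and the dimension, for ReLU$^\alpha$. The same order holds for the usual smooth activations above a sharp threshold on the inner-layer weights.

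**Keywords:** Kolmogorov width, two-layer neural network, Barron space, spherical harmonics, lower bounds

## 1 Introduction

A two-layer network chooses its features after seeing the target, whereas a linear method must choose them in advance. We ask how much this freedom is worth.

Let $d\ge3$, and measure errors in $L^2$ of the uniform distribution on $\mathbb S^{d-1}$. For an activation $\sigma$ that is measurable and bounded on $[-r,r]$, put
$$\mathcal N_m=\Big\{\sum_{j=1}^m c_j\sigma(w_j^Tx+b_j):\ \sum_j|c_j|\le1,\ \|w_j\|_2+|b_j|\le r\Big\},\qquad \mathcal N=\overline{\textstyle\bigcup_m\mathcal N_m}.\tag{1}$$
Following Wu and Long (2022), we compare
$$e_m=\sup_{f\in\mathcal N}\operatorname{dist}(f,\mathcal N_m)^2\qquad\text{and}\qquad \omega_m=\inf_{\dim V\le m}\ \sup_{f\in\mathcal N}\operatorname{dist}(f,V)^2 .$$

Wu and Long estimated the Kolmogorov width $\omega_m$ through the spectrum of a kernel associated with $\sigma$. For $e_m$ they used the bound $O(1/m)$ of Maurey, Jones and Barron (see Barron, 1993). This shows that a separation exists. Finding its size requires the true order of $e_m$.

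For ReLU$^\alpha$ on a ball of fixed dimension, Siegel and Xu (2024) proved that the optimal exponent is that of $m^{-1-(2\alpha+1)/d}$. Their constants depend on $d$, and the extra factor $m^{-(2\alpha+1)/d}$ is of order one for all $m\le2^d$. The order of $e_m$ is thus left open in the range where the curse of dimensionality is at issue. For general activations, we know of no lower bound that matches an upper bound.

### 1.1 Overview of our contributions

We show that the spectrum that governs $\omega_m$ also governs $e_m$.

- **A law for every activation.** Theorem 10 gives, for $m\le 2^d$,
$$c\,\omega_{Cmd\log d}\le m\,e_m\le C\,\omega_{m/5}.\tag{2}$$
The constants do not depend on $\sigma$, $r$, $d$ or $m$, and no regularity of $\sigma$ is assumed. The two indices are optimal up to constants and the logarithm.

- **Hard functions.** The lower bound is realized by a network with random directions and signs (Theorem 5). The approximating network may use any weights and a different activation in each neuron. For $d^{k-1}\ll m\ll d^k$, the best such network does asymptotically exactly as well on a much wider random network as polynomials of degree $k$ (Corollary 9).

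- **Exact orders.** Theorem 13 determines $e_m$ and $\omega_m$ for the standard activations. For ReLU with $r=1$ it gives, with absolute constants,
$$e_m\asymp\frac{\omega_m}{m}\asymp\begin{cases}\dfrac1{dm}\left(\dfrac{\log(2+d/\log m)}{\log m}\right)^{3/2},&5(d+1)\le m\le2^d,\\[3mm] d^{-5/2}\,m^{-1-3/(d-1)},&2^d\le m\le2^{d^2}.\end{cases}\tag{3}$$
The same holds on the unit ball. For bias-free networks on the sphere, the second line holds for all $m\ge2^d$. For sigmoid, tanh, softplus, GELU and SiLU, the theorem also confirms the conjecture of Wu and Long that $r=d^\beta$ with $\beta>1/2$ suffices for the curse of dimensionality of linear methods.

The main work is the lower bound. A neuron carries at least of order $d$ bits, so a target that hides its information only in the signs of its coefficients yields a bound that is too small by a factor $d$ or more. We prove that any approximation of a random network must also encode its *directions*. We then bound the information in a network with unrestricted weights by the degree of a secant variety. The two counts per neuron agree up to a constant.

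### 1.2 Other related work

**Approximation rates.** Improvements of Maurey's rate in fixed dimension are due to Makovoz (1996), Bach (2017) and Siegel and Xu (2024), among others. Lower bounds derived from metric entropy require bounded coefficients and lose logarithmic factors (Siegel and Xu, 2024; Mao and Xu, 2026). Maiorov (1999) used algebraic counting to prove lower bounds against arbitrary ridge sums, for Sobolev classes and with constants depending on $d$.

Our upper bound is the easy half of (2). It rests on the familiar idea of matching finitely many moments and rounding the rest, as in Siegel and Xu (2024) and, for kernel quadrature, Hayakawa et al. (2022).

**Linearized networks.** Ghorbani et al. (2021) proved that the neural tangent model with $d^{k-1+\delta}\le m\le d^{k-\delta}$ neurons behaves like polynomials of degree $k$. Corollary 9 finds the same steps when all weights are optimized and the target is a wide random network.

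**Tools.** Zhang and Kileel (2023) bounded covering numbers of polynomial images and deduced that Gaussian tensors are far from low rank. Their bound contains the logarithm of the ambient dimension, which we cannot afford. We instead compare volumes of complex varieties, a device used by Gromov (2003). Adding Gaussian noise to obtain a lower bound through mutual information appears in sparse recovery (Price and Woodruff, 2011). Our treatment of biases uses the noise-sensitivity argument of Klivans et al. (2004).

## 2 Preliminaries

**Notation.** The symbols $c,C,\lesssim,\asymp$ involve absolute constants unless stated otherwise. A real index of $\omega$ is rounded down. Let $p_d(t)\propto(1-t^2)^{(d-3)/2}$ be the density of one coordinate of a uniform point of $\mathbb S^{d-1}$. Then $\max p_d=p_d(0)\asymp\sqrt d$.

A *profile* is a function $g\in L^2(p_d)$, and we write $g_v(x)=g(v^Tx)$ for unit $v$. We allow the neurons in (1) to be all $g_v$ with $g$ in a bounded set $\mathcal S$ of profiles. The class (1) itself corresponds to $\mathcal S=\{\sigma(\gamma\,\cdot+b):\gamma\ge0,\ \gamma+|b|\le r\}$.

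Let $\mathcal R_m$ be the set of sums of $m$ ridge functions with arbitrary profiles. Define $e_m^{\rm ridge}$ by replacing $\mathcal N_m$ with $\mathcal R_m$ in the definition of $e_m$. Define $e_m^{\rm free}$ by only dropping the constraint on the $c_j$ of the approximant. Then $e_m^{\rm ridge}\le e_m^{\rm free}\le e_m$.

### 2.1 Legendre polynomials and spherical harmonics

The standard facts below can be found in Atkinson and Han (2012, Chapter 2). Let $\mathcal Y_\ell$ be the space of spherical harmonics of degree $\ell$. Put $N_\ell=\dim\mathcal Y_\ell$, $D_k=\sum_{\ell\le k}N_\ell$ and $H_k=\binom{k+d-1}{d-1}$. The sequence $N_\ell$ increases, and
$$H_k\le D_k\le2H_k,\qquad N_\ell\ge\binom{\ell+d-2}{d-2}=\frac{d-1}{\ell+d-1}H_\ell .\tag{4}$$

Let $P_\ell$ be the Legendre polynomial in dimension $d$, with $P_\ell(1)=1$. The polynomials $\hat P_\ell=\sqrt{N_\ell}P_\ell$ form an orthonormal basis of $L^2(p_d)$. Moreover $\hat P_\ell(v^T\cdot)\in\mathcal Y_\ell$ and
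$$\langle\hat P_\ell(v^T\cdot),\hat P_\ell(u^T\cdot)\rangle=P_\ell(v^Tu).$$

Write $g=\sum_\ell\hat g_\ell\hat P_\ell$ and $a_\ell(g)=\hat g_\ell^{\,2}$. The kernel $\mathbb E_v[g_v(x)g_v(x')]$ has the eigenvalue $\mu_\ell=a_\ell(g)/N_\ell$ on $\mathcal Y_\ell$. Taking $V=\bigoplus_{\ell\in I}\mathcal Y_\ell$ and using convexity gives
$$\omega_n\le\sup_{g\in\mathcal S}\sum_{\ell\notin I}a_\ell(g)\qquad\text{whenever }\sum_{\ell\in I}N_\ell\le n.\tag{5}$$

We also use Laplace's integral and a bound on caps:
$$P_\ell(t)=\int_{-1}^1\big(t+iu\sqrt{1-t^2}\big)^\ell p_{d-1}(u)\,du,\tag{6}$$
$$\mathbb P_{t\sim p_n}(1-t^2\le z)\le z^{(n-1)/2}\qquad(n\ge2,\ z\ge0).\tag{7}$$
The bound (7) holds because the density of $y=1-t^2$ is $y^{(n-3)/2}$ times an increasing function.

The degree that corresponds to $m$ features is
$$k_m=\min\{k\ge1:D_k\ge m\}.$$
The usual estimates of binomial coefficients give $k_m\asymp\log m/\log(2+d/\log m)$ for $d\le m\le2^d$, and $k_m\asymp d\,m^{1/(d-1)}$ for $m\ge2^d$. The next two lemmas are proved in Appendix A.

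**Lemma 1.**

(a) *For integers $A\ge3$ and $k\ge1$, we have $H_{Ak}\ge A^2d^2H_k/120$. If $k\ge d$, then also $H_{Ak}\ge(A/2)^{d-1}H_k$.*

(b) *We have $m\ge(k_m/d)^{d-1}$. If $m\le 2^d$, then $k_m\le d$.*

(c) *For each $L$ there is an integer $A=A(L)$ such that $N_\ell\ge Lmd\log(\ell+2)$ whenever $m\le2^{d^2}$ and $\ell\ge Ak_m$.*

**Lemma 2.** *For $0<z\le1$ and $s=\sqrt{1-t^2}$,*
$$|P_\ell(t)|\le2z^{(d-2)/2}+2\exp\big(-\tfrac14\ell z\,s(s+d^{-1/2})\big).$$

## 3 Two general results

Neither result of this section uses the structure of neurons. The first holds for the symmetric convex hull of any bounded dictionary in a Hilbert space.

**Proposition 3.** *For $n\ge1$, we have $e_{5n}\le2\omega_n/n$. Hence $m\,e_m\le18\,\omega_{m/5}$ for all $m\ge1$.*

*Proof.* Fix $\varepsilon>\omega_n$ and a space $V$ of dimension at most $n$ within squared distance $\varepsilon$ of every neuron. It suffices to approximate finite sums $f=\sum p_i\varphi_i$, where the $\varphi_i$ are signed neurons, $p_i\ge0$ and $\sum p_i\le1$. By repeating terms we may assume $p_i\le1/n$. Minimize
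$$\Phi(x)=\Big\|\sum x_i\varphi_i-f\Big\|^2+2\varepsilon\sum x_i(1/n-x_i)$$
over the polytope given by $0\le x_i\le1/n$, $\sum x_i=\sum p_i$ and $\sum x_i\varphi_i-f\perp V$. A minimizer $x$ has squared error at most $\Phi(p)\le2\varepsilon/n$.

Suppose that $J$ coordinates of $x$ lie in $(0,1/n)$. The directions $h$ supported on them that preserve the linear constraints form a space of dimension at least $J-n-1$. Let $r_i$ be the component of $\varphi_i$ orthogonal to $V$. On this space, minimality gives $\|\sum h_ir_i\|^2\ge2\varepsilon|h|^2$.

The Gram matrix of these $J$ vectors $r_i$ has trace at most $J\varepsilon$. Hence $2(J-n-1)\le J$. At most $n$ coordinates equal $1/n$, so $x$ has at most $3n+2\le5n$ nonzero coordinates.

The second claim follows with $n=\lfloor m/5\rfloor$ if $m\ge5$, and from $e_m\le\omega_0$ otherwise. ∎

The second result reduces the incompressibility of a random sum to a scalar tail bound.

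**Lemma 4.** *For $0<\delta<1/10$ there is $q_0(\delta)\ge1$ with the following property. Let $X_0,X_1,\dots$ be i.i.d. unit vectors in a Euclidean space, and put $F_M=M^{-1/2}\sum_{i=1}^MX_i$. Suppose that $q\ge q_0(\delta)$ and*
$$\mathbb P\Big(\Big|\sum_{i=1}^n\langle X_i,X_0\rangle\Big|\ge\delta\Big)\le e^{-q}\qquad\text{for all }n\le M_0 .$$
*If $M\ge M_0/\delta$ and $S$ is a finite set with $\log|S|\le\delta qM_0$, then $\mathbb E\operatorname{dist}(F_M,S)^2\ge1-9\delta$.*

*Proof.* Let $G$ be an independent standard Gaussian vector, and put $Y_M=\sqrt{2qM_0}\,F_M+G$. With $h$ denoting differential entropy, consider the mutual information
$$\mathcal I(M)=I(F_M;Y_M)=h(Y_M)-h(G)\ge0.$$

First take $M=M_0$, so that $Y=Y_{M_0}=\sqrt{2q}\sum_{i=1}^{M_0}X_i+G$. Independence of the $X_i$ gives $\mathcal I(M_0)\ge M_0\,I(X_1;Y)$. By the hypothesis and the Gaussian tail bound,
$$\mathbb P\big(\langle X_1,Y\rangle\ge(1-2\delta)\sqrt{2q}\big)\ge1-e^{-q}-e^{-\delta^2q},$$
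$$\mathbb P\big(\langle X_0,Y\rangle\ge(1-2\delta)\sqrt{2q}\big)\le e^{-q}+e^{-(1-3\delta)^2q}\le2e^{-(1-6\delta)q}.$$
The law of $(X_0,Y)$ is the product of the marginals of $(X_1,Y)$. The data processing inequality therefore yields
$$I(X_1;Y)\ge(1-2e^{-\delta^2q})\big((1-6\delta)q-\log2\big)-\log2\ge(1-7\delta)q,$$
provided that $q_0(\delta)$ is large.

For general $M$, split the summands into groups of size $M_0$ and at most one smaller group. The Shannon–Stam inequality states that $h(\sum\sqrt{\lambda_j}\,U_j)\ge\sum\lambda_jh(U_j)$ for independent $U_j$ and convex weights $\lambda_j$ (Dembo et al., 1991). Apply it to the vectors $Y$ formed from the groups with independent noises, with weights proportional to the group sizes. This gives
$$\mathcal I(M)\ge(1-M_0/M)\,\mathcal I(M_0)\ge(1-8\delta)qM_0 .$$

Finally, let $\hat F$ be a point of $S$ nearest to $F_M$. Given $\hat F$, compare the law of $Y_M$ given $F_M$ with that of $\sqrt{2qM_0}\,\hat F+G$. The formula for the relative entropy of two Gaussians gives
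$$\mathcal I(M)\le\log|S|+I(F_M;Y_M\mid\hat F)\le\delta qM_0+qM_0\,\mathbb E\|F_M-\hat F\|^2 .$$
The last two displays prove the claim. ∎

## 4 Approximation of random networks

Let $v_i$ be uniform on $\mathbb S^{d-1}$ and let $\epsilon_i$ be uniform signs, all independent. For a profile $g$, consider
$$f=\frac1M\sum_{i=1}^M\epsilon_i\,g_{v_i}.\tag{8}$$
The expected energy of $f$ in degree $\ell$ is $a_\ell(g)/M$. The following theorem says that a narrower network misses almost all of this energy once $N_\ell$ is somewhat larger than $md$.

**Theorem 5 (Incompressibility).** *For every $\eta\in(0,1)$ there is an integer $L=L(\eta)$ such that, for all $d\ge3$, all profiles $g$, all $m\ge1$ and all $M\ge Lm$,*
$$\mathbb E\operatorname{dist}(f,\mathcal R_m)^2\ge\frac{1-\eta}M\sum_{\ell:\ N_\ell\ge Lmd\log(\ell+2)}a_\ell(g).$$

We work on blocks of degrees. A *block with base $k$* is either $B=\{2\}$ with $k=2$, or a nonempty set of integers $B\subset[k,2k)$ with $k\ge3$. Given convex weights $(\pi_\ell)_{\ell\in B}$, define
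$$Z_v=\sum_{\ell\in B}\sqrt{\pi_\ell}\,\hat P_\ell(v^T\cdot),\qquad K=\sum_{\ell\in B}\pi_\ell P_\ell,\qquad \frac1{N_K}=\mathbb E_{t\sim p_d}K(t)^2=\sum_{\ell\in B}\frac{\pi_\ell^2}{N_\ell}.$$
Then $\|Z_v\|=1$ and $\langle Z_v,Z_u\rangle=K(v^Tu)$. Put
$$\Sigma_m=\Big\{\sum_{j=1}^mc_jZ_{u_j}:c_j\in\mathbb R,\ u_j\in\mathbb S^{d-1}\Big\},\qquad R(m)=\max\Big\{1,\ \log\frac{(32k)^{d-1}}m\Big\}.$$
The quantity $R(m)$ measures the information per neuron.

Let $\kappa=\min(k,d)\ge2$. By Cauchy–Schwarz and (4),
$$N_K\le D_{2k}\le2(4ek/\kappa)^{d-1}\le(16k/\kappa)^{d-1}.$$
Consequently
$$R(m)\ge(d-1)\log(2\kappa)\ge d-1\qquad\text{for }m\le N_K.\tag{9}$$

The next two lemmas involve the same function $R$. They are proved in Appendix B.

**Lemma 6 (Interference).** *Suppose that $M_0R(M_0)\le N_K$, and let the $t_i\sim p_d$ be independent of each other and of the signs. For $n\le M_0$ and $0<\delta\le1$,*
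$$\mathbb P\Big(\Big|\sum_{i=1}^n\epsilon_iK(t_i)\Big|\ge\delta\Big)\le2e^{-c\delta^2R(M_0)}.$$

**Lemma 7 (Packing).** *Let $m\le N_K$ and $0<\varepsilon\le1$. Every $\varepsilon$-separated subset $S$ of $\{h\in\Sigma_m:\|h\|\le1\}$ satisfies*
$$\log|S|\le m\big(1+R(m)+2d\log(5/\varepsilon)\big).$$

**Proposition 8.** *For every $\eta\in(0,1)$ there is an integer $L=L(\eta)$ such that, if $N_K\ge LmR(m)$ and $M\ge Lm$, then*
$$\mathbb E\operatorname{dist}\Big(\sum_{i=1}^M\epsilon_iZ_{v_i},\ \Sigma_m\Big)^2\ge(1-\eta)M.$$

*Proof.* We choose $\delta$ small, then an integer $J$ large, then $L\ge J/\delta$ large, all depending only on $\eta$. Put $X_i=\epsilon_iZ_{v_i}$, $M_0=Jm$ and $R=R(M_0)$. Then $M_0R\le N_K$. By (9), $R\ge d-1$ and $R(m)=R+\log J$.

Chebyshev's inequality bounds the probability in Lemma 6 by $M_0/(\delta^2N_K)\le J/(\delta^2L)$. This is at most $e^{-q_0(\delta)}$ for large $L$. Hence the hypothesis of Lemma 4 holds with
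$$q=\max\{q_0(\delta),\ c\delta^2R-\log2\}\ge c\delta^2R/2 .$$

Let $S$ be a maximal $\delta$-separated subset of $\{h\in\Sigma_m:\|h\|\le1/\delta\}$ that contains $0$. Since $\Sigma_m$ is a cone, Lemma 7 gives
$$\log|S|\le m\big(1+\log J+R+2d\log(5/\delta^2)\big).$$
As $d\le 2R$, this is at most $\delta qM_0$ once $J$ is large in terms of $\delta$. By Lemma 4, $\mathbb E\operatorname{dist}(F_M,S)^2\ge1-9\delta$.

It remains to pass from $S$ to $\Sigma_m$. We claim that
$$\operatorname{dist}(F_M,S)\le\operatorname{dist}(F_M,\Sigma_m)+\delta+\delta\|F_M\|^2 .$$
If $\|F_M\|\le1/\delta$, the projection of $F_M$ onto any line $\mathbb Rh$ with $h\in\Sigma_m$ is within $\delta$ of $S$. Otherwise we use $0\in S$ and $\|F_M\|\le\delta\|F_M\|^2$. This proves the claim.

Averaging over the signs gives $\mathbb E\|F_M\|^4\le3$. Therefore $(\mathbb E\operatorname{dist}(F_M,\Sigma_m)^2)^{1/2}\ge\sqrt{1-9\delta}-3\delta$, which suffices for small $\delta$. ∎

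**Proof of Theorem 5.** Use the blocks $B=\{\ell\}$ with base $\ell\ge2$, and mark their objects with a superscript $\ell$. The projection of any ridge function onto $\mathcal Y_\ell$ is a multiple of some $Z^\ell_u$. So $\mathcal R_m$ projects into $\Sigma^\ell_m$, and
$$\operatorname{dist}(f,\mathcal R_m)^2\ge\sum_{\ell\ge2}\frac{a_\ell(g)}{M^2}\operatorname{dist}\Big(\sum_{i=1}^M\epsilon_iZ^\ell_{v_i},\ \Sigma_m^\ell\Big)^2.$$
Here $N_K=N_\ell$ and $R(m)\lesssim d\log(\ell+2)$. For large $L$, the degrees $0$ and $1$ do not occur in the theorem, and Proposition 8 applies to every degree that does. ∎

**Corollary 9.** *Fix $k\ge1$. Let $d\to\infty$ with $m/d^{k-1}\to\infty$, $m/d^k\to0$ and $M/m\to\infty$. Uniformly in the profile $g$,*
$$\mathbb E\operatorname{dist}(f,\mathcal R_m)^2=\frac{1-o(1)}M\sum_{\ell>k}a_\ell(g).$$

*Proof.* The ratio $\binom{\ell+d-2}{d-2}/\log(\ell+2)$ increases with $\ell$. Hence $N_\ell/\log(\ell+2)\ge c_kd^{k+1}$ for all $\ell>k$, and Theorem 5 gives the lower bound.

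A form of degree $j\ge1$ is a sum of at most $d^{j-1}$ products of $j$ linear forms. By polarization, each product is a sum of $2^j$ ridge functions. So $\mathcal R_m$ eventually contains all polynomials of degree at most $k$, which gives the upper bound. ∎

## 5 The separation for two-layer neural networks

**Theorem 10 (Separation law).** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge3$.*

(i) *For every bounded set of profiles, in particular for every $\sigma$ and $r$ in (1), and for all $1\le m\le2^d$,*
$$c\,\omega_{Cmd\log(k_m+1)}\le m\,e_m^{\rm ridge}\le m\,e_m\le18\,\omega_{m/5}.$$

(ii) *If $\mathcal S$ consists of one profile, then for all $m\ge1$,*
$$c\,\omega_{Cmd\log^2(2m)}\le m\,e_m^{\rm free}\le m\,e_m\le18\,\omega_{m/5}.$$

Since $k_m\le d$ in (i), this proves (2). For polynomial widths, $k_m$ is bounded and the logarithm disappears.

*Proof.* The upper bounds are Proposition 3.

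(i) Take $L$ from Theorem 5 with $\eta=1/2$, and let $M=Lm$. Let $k$ be the largest degree with $N_k<Lmd\log(k+2)$. By Lemma 1, $k\lesssim k_m\le d$. Then (4) gives $D_k\lesssim N_k\lesssim md\log(k_m+1)$. For every $g\in\mathcal S$, the function (8) belongs to $\mathcal N$. By (5) and Theorem 5,
$$\omega_{D_k}\le\sup_{g\in\mathcal S}\sum_{\ell>k}a_\ell(g)\le2M\,e_m^{\rm ridge}.$$

(ii) Take $L$ from Proposition 8 with $\eta=1/2$, and let $M=Lm$. Partition the degrees $\ell\ge2$ into the blocks $\{2\},[3,6),[6,12),\dots$. Denote them by $B_j$ and their bases by $\ell_j$, and put $n_j=Lmd\log(32\ell_j)$.

Order $B_j$ by decreasing $\mu_\ell$. Let $I_j$ be the longest initial segment with $\sum_{\ell\in I_j}N_\ell<n_j$. Consider only those $j$ for which there is a next eigenvalue $\mu_*$ and $\mu_*>0$. For the other $j$, the set $B_j\setminus I_j$ carries no energy. Define
$$\tilde a_\ell=N_\ell\min(\mu_\ell,\mu_*),\qquad s_j=\sum_{\ell\in B_j}\tilde a_\ell,\qquad\pi_\ell=\tilde a_\ell/s_j .$$
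Then $s_j\ge\sum_{\ell\in B_j\setminus I_j}a_\ell(g)$. Also $s_j\ge n_j\mu_*$, so $1/N_K\le\mu_*/s_j\le1/n_j$. Thus Proposition 8 applies to this block.

Let $U_j$ multiply $\mathcal Y_\ell$ by $\sqrt{\tilde a_\ell}/\hat g_\ell$ if $\ell\in B_j$ and $\hat g_\ell\ne0$, and by zero otherwise. Then $\sum_j\|U_jh\|^2\le\|h\|^2$ and $U_jg_v=\sqrt{s_j}\,Z_v$. Apply these operators to the difference between (8) and an approximant, and take expectations. With (5), we get
$$2M\,e_m^{\rm free}\ge\sum_js_j\ge\omega_n,\qquad n=1+d+\sum_{j:\,I_j\ne\emptyset}n_j,$$
where the last sum is over all blocks.

By (4), $N_\ell\ge\ell d/3$. So $I_j\ne\emptyset$ forces $\ell_j<3Lm\log(32\ell_j)$, and hence $\log\ell_j\lesssim\log(2m)$. There are $O(\log(2m))$ such blocks, which gives $n\lesssim md\log^2(2m)$. ∎

**The two indices must differ.** For the profile $t^2$, the spectral theorem gives $e_d=0$, while $\omega_n>0$ for $n<d(d+1)/2$. So the index on the left must in general be at least of order $md$.

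For the profile $t^4$, we have $\omega_n=0$ for $n=\binom{d+3}4$. Following an idea of di Dio and Kummer (2021), consider convex combinations of neurons with directions in $\{\pm d^{-1/2}\}^d$. They form a polytope of dimension at least $\binom d4$. Any representation $\sum c_j(u_j^Tx)^4$ of a point of this polytope has $\sum c_j=1$ and $\sum c_j\|u_j\|_4^4=1/d$. If $\sum|c_j|\le1$, it is therefore a convex combination of the same neurons. A generic point needs more than $\binom d4$ of them, and $\mathcal N_m$ is compact. So $e_m>0$ for $m=\binom d4$, and the index on the right cannot in general be raised to $2m$.

### 5.1 Exact orders and the norms of inner-layer weights

Fix an integer $\alpha\ge0$, and let $t_+^0$ denote the step function. In this subsection, constants may depend on $\alpha$ and $\sigma$, but not on $d$, $m$ or $r$. Put
$$T(k)=\frac{\sqrt d}{(k(k+d))^{\alpha+1/2}}.$$

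**Lemma 11.** *For $\ell>\alpha$, we have $a_\ell(t_+^\alpha)\asymp T(\ell)/\ell$ if $\ell-\alpha$ is odd, and $a_\ell(t_+^\alpha)=0$ otherwise. For $k>\alpha$,*
$$\sup_{b\in\mathbb R}\ \sum_{\ell\ge k}a_\ell\big((t-b)_+^\alpha\big)\lesssim T(k).$$

The proof is in Appendix C.

**Assumption 12.** *The distributional derivative $\sigma^{(\alpha+1)}$ is a finite measure. Moreover, $\sigma(t)=\lambda t_+^\alpha+p(t)+\phi(t)$, where $\lambda\ne0$, $p$ is a polynomial of degree at most $\alpha$, and $\phi\in L^2(\mathbb R)$.*

With $\alpha=0$ this covers the step function, sigmoid, tanh and arctan. With $\alpha=1$ it covers ReLU, leaky ReLU, softplus, GELU and SiLU. It also covers every ReLU$^\alpha$.

**Theorem 13.** *Let $\sigma$ satisfy Assumption 12, let $m\ge5D_\alpha$, and put $k=k_m$.*

(i) *For every $r>0$, the class (1) satisfies $\max\{m\,e_m,\ \omega_m\}\lesssim r^{2\alpha}T(k)$.*

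(ii) *If $m\le2^{d^2}$ and $r\ge C_\sigma\sqrt{k(k+d)}$, then*
$$m\,e_m^{\rm ridge}\asymp m\,e_m\asymp\omega_m\asymp r^{2\alpha}T(k).$$
*If $\phi=0$, this holds for every $r>0$.*

(iii) *For the bias-free class $\mathcal S=\{t_+^\alpha\}$, with no upper limit on $m$,*
$$m\,e_m^{\rm free}\asymp m\,e_m\asymp\omega_m\asymp T(k).$$

*Proof.* (i) Let $k'$ be the largest integer with $D_{k'-1}\le m/5$. Then $k'>\alpha$ and $D_{k'}>m/5$, so $k\lesssim k'$ by Lemma 1(a).

By Taylor's formula, a profile $\sigma(\gamma t+b)$ is a polynomial of degree at most $\alpha$ plus a mixture of functions $(t-b')_+^\alpha$. The mixing measure has total variation $O(r^\alpha)$. Minkowski's inequality, Lemma 11 and (5) give
$$\omega_{m/5}\lesssim r^{2\alpha}T(k')\lesssim r^{2\alpha}T(k).$$
Now apply Proposition 3. The same argument gives the upper bounds in (iii).

For the lower bounds it suffices to treat width $5m$. Indeed, the errors decrease with the width, and $\omega_m\ge m\,e_{5m}/2$ by Proposition 3.

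(ii) By Theorem 5 and Lemma 1(c), there is a constant integer $A>\alpha$ with
$$m\,e_{5m}^{\rm ridge}\gtrsim\sum_{\ell\ge Ak}a_\ell\big(\sigma(r\,\cdot)\big).$$
By Lemma 11, the term $\lambda r^\alpha t_+^\alpha$ has energy $\gtrsim r^{2\alpha}T(k)$ in these degrees. The polynomial has none. The term $\phi(rt)$ has total energy at most $C\|\phi\|_{L^2(\mathbb R)}^2\sqrt d/r$. The condition on $r$ makes this an arbitrarily small multiple of $r^{2\alpha}T(k)$, and the triangle inequality finishes the proof.

(iii) For a large integer $A$, take the block
$$B=\{\ell\in[Ak,2Ak):\ell-\alpha\text{ odd}\}$$
with base $Ak$ and weights $\pi_\ell\propto a_\ell(t_+^\alpha)$. By Lemma 11, $\pi_\ell\asymp1/(Ak)$ uniformly in $A$. By (4) and Lemma 1(a),
$$N_K\gtrsim Ak\,N_{Ak}\gtrsim H_{Ak}\gtrsim A^2d^2m.$$
Lemma 1(b) gives $R(5m)\le d\log(32Ad)$. Thus, for a large constant $A$, Proposition 8 applies to width $5m$. Projecting onto the degrees in $B$ gives $m\,e_{5m}^{\rm free}\gtrsim\sum_{\ell\in B}a_\ell(t_+^\alpha)\gtrsim T(k)$. ∎

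Inserting the estimates of $k_m$ from Section 2 gives (3).

**The threshold on $r$.** Let $r=d^\beta$ with $1/2<\beta\le1$, and let $d$ be large. Part (ii) shows that $\omega_m$ is at least an inverse polynomial in $d$ for $m\le\exp(cd^{2\beta-1})$. Wu and Long proved this for arctan and conjectured it for more general activations.

The threshold in (ii) is sharp whenever $\sigma^{(\alpha+1)}\in L^2(\mathbb R)$, as for all the smooth examples above. In that case, $\alpha+1$ applications of identity (11) below bound the energy of each profile in degrees $\ell\ge k'$ by $Cr^{2\alpha+1}\sqrt d\,(k(k+d))^{-\alpha-1}$. So the bound in (i) can be multiplied by $r/\sqrt{k(k+d)}$.

**The unit ball.** For $\sigma=t_+^\alpha$, part (ii) also holds for the uniform distribution on the unit ball, when $5\binom{d+\alpha}\alpha\le m\le2^{d^2}$. For the lower bound, apply Theorem 5 on each sphere $\|x\|_2=\text{const}$ and integrate, using homogeneity.

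For the upper bound, let $k'$ be the largest integer such that the polynomials of degree less than $k'$ have dimension $\binom{k'-1+d}d\le m/5$. Then $\alpha<k'\le d2^d$ and $(1+k'/d)H_{k'}>m/5$. Lemma 1(a) again gives $k_m\lesssim k'$. Since $v^Tx$ now has density $p_{d+2}$, Lemma 11 in dimension $d+2$ and Proposition 3 apply as before.

## 6 Conclusion

On the variation ball, adapting $m$ neurons to the target divides the squared error of linear methods by $m$, up to a change of index that cannot be avoided in general. This holds for every activation. For the standard activations, in the ranges of Theorem 13, the change of index is immaterial and $\omega_m/e_m\asymp m$ uniformly in the dimension.

We have not decided whether the logarithms in Theorem 10 are necessary. Theorem 13 also does not give the exact order for networks with biases when $m>2^{d^2}$.

## Appendix A Missing proofs of Section 2

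### A.1 Proof of Lemma 1

(a) We have $H_{Ak}/H_k=\prod_{j=1}^{d-1}\frac{Ak+j}{k+j}$. For $k\ge d$, every factor is at least $A/2$. In general the factors increase with $k$, so the product is at least
$$\frac{(A+1)(A+2)}6\prod_{j=3}^{d-1}\frac{j+3}{j+1}=\frac{(A+1)(A+2)(d+1)(d+2)}{120}.$$

(b) We have $m\ge H_{k_m-1}=\prod_{j=1}^{d-1}\frac{k_m-1+j}j\ge(k_m/d)^{d-1}$. The second claim follows from $H_d\ge2^d$.

(c) Put $k=k_m$, so that $m\le2H_k$. The ratio $\binom{\ell+d-2}{d-2}/\log(\ell+2)$ increases with $\ell$. By (4), it suffices to prove
$$H_{Ak}/H_k\ge3L(Ak+d)\log(Ak+2).$$
For $k\le d$ and large $A$, this follows from the first bound in (a).

For $k>d$, part (b) gives $k\le d\,2^{d+2}\le10^{d-1}$. The right side is then at most $CL(Ak)^{3/2}\le CL(10^{3/2}A^{3/4})^{d-1}$. For large $A$, this is below $(A/2)^{d-1}$. ∎

### A.2 Proof of Lemma 2

By parity, assume $t\ge0$. Put $h=1/(2\sqrt d)$. The integrand of (6) is holomorphic in the unit disc, with at worst integrable singularities at $\pm1$. Move the contour to
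$$u=x+ih(1-x^2),\qquad -1\le x\le1.$$
On it,
$$1-u^2=(1-x^2)\big(1+h^2(1-x^2)-2ihx\big),\qquad du=(1-2ihx)\,dx.$$
Both complex factors have modulus in $[1,1+2h^2]$. Hence $|p_{d-1}(u)\,du|\le e^{dh^2}p_{d-1}(x)\,dx\le2p_{d-1}(x)\,dx$.

Also $|u|^2\le1-(1-h^2)(1-x^2)$. Using $t+s\ge1$ and $1-h-h^2\ge1/2$, we get
$$|t+ius|^2\le1-(1-x^2)\,s\big(2ht+(1-h^2)s\big)\le1-\tfrac12(1-x^2)\,s(s+d^{-1/2}).$$
Split the integral according to whether $1-x^2\le z$, and apply (7) with $n=d-1$. ∎

## Appendix B Missing proofs of Section 4

### B.1 Proof of Lemma 6

Write $R=R(M_0)$. By (9), $M_0=(32k)^{d-1}e^{-R}$. We first prove that, for absolute constants $c_1>0$ and $C_1\ge10$,
$$M_0\,\mathbb P(|K(t)|\ge y)\le R\,e^{-c_1Ry}\qquad\text{for }y\ge C_1/R.\tag{10}$$
Since $|K|\le1$, we may assume $y\le1$. Then $R\ge C_1$, so $R$ is as large as we wish.

**Case 1: $R\ge d\sqrt{\log d}$.** Apply Lemma 2 with $z=R^{-2/(d-2)}$ to each degree in the block. If $|K(t)|\ge5/R$, then $s=\sqrt{1-t^2}$ satisfies
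$$ks(s+d^{-1/2})\le\Lambda:=4R^{2/(d-2)}\log R.$$
Hence $s\le\min\{\Lambda\sqrt d/k,\sqrt{\Lambda/k}\}\le\Lambda\sqrt\kappa/k$. By (7) and (9),
$$M_0\,\mathbb P(|K|\ge5/R)\le e^{-R}(32\Lambda\sqrt\kappa)^{d-1}\le e^{-R/2}R^4(128\log R)^{d}.$$
In this case $d\lesssim R/\sqrt{\log R}$. So the right side is at most $e^{-R/4}$ for large $R$, which proves (10).

**Case 2: $R<d\sqrt{\log d}$.** Now $d$ is large, and (9) forces $k\le d^{1/100}$. Recall that $R\le d\log(32k)$.

If $k=2$, then $K=(dt^2-1)/(d-1)$ and $d-1\le R\le5d$. Thus $M_0\le N_2/R\le R$. Since $y>1/(d-1)$, the event $|K|\ge y$ implies $t^2\ge y$. By (7) its probability is at most $e^{-(d-1)y/2}$, which proves (10).

If $k\ge3$, put $\zeta=d^{-9/10}$. By (7), $\mathbb P_{u\sim p_{d-1}}(u^2>\zeta)\le1/R$. So (6) gives
$$|K(t)|\le1/R+\big(1-(1-t^2)(1-\zeta)\big)^{k/2}.$$
Thus $|K(t)|\ge y$ implies $(1-t^2)(1-\zeta)\le1-(y/2)^{2/k}$. Also $\log M_0\le\log D_{2k}\le2k\log(d+1)\le d^{1/10}$. By (7),
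$$M_0\,\mathbb P(|K|\ge y)\le\exp(2d^{1/10}-\Psi),$$
where
$$\Psi=-\frac{d-1}2\log\big(1-(y/2)^{2/k}\big)=\frac{d-1}2\sum_{j\ge1}\frac{(y/2)^{2j/k}}j .$$
The term $j=1$ gives $\Psi\ge\frac{d-1}2R^{-2/3}\ge4d^{1/10}$. The terms $j\le k/2$ give $\Psi\gtrsim dy\log k\gtrsim Ry$. The bound is therefore at most $e^{-\Psi/2}\le e^{-c_1Ry}$. This completes the proof of (10).

Now let $0<\lambda\le c_1R/2$. Since $\sinh x\le xe^x$,
$$M_0\,\mathbb E(\cosh\lambda K-1)\le\lambda^2\int_0^\infty ye^{\lambda y}\,M_0\,\mathbb P(|K|\ge y)\,dy.$$
The range $y\le C_1/R$ contributes at most $C\lambda^2M_0/N_K\le C\lambda^2/R$. By (10), the remaining range contributes at most $C\lambda^2/R$ as well. Hence, for $n\le M_0$,
$$\mathbb E\exp\Big(\lambda\sum_{i=1}^n\epsilon_iK(t_i)\Big)\le e^{C\lambda^2/R}.$$
Apply Markov's inequality with $\lambda$ a small absolute multiple of $\delta R$, and use symmetry. ∎

### B.2 Proof of Lemma 7

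We use the following classical consequence of the theorems of Lelong and Wirtinger (see Chirka, 1989). Let $W$ be an irreducible algebraic variety of dimension $\nu$ in a finite-dimensional Hermitian space. Then, for every $\xi\in W$ and $\rho>0$,
$$1\le\frac{\operatorname{vol}_{2\nu}(W\cap B(\xi,\rho))}{\pi^\nu\rho^{2\nu}/\nu!}\le\deg W.$$

Put $n=2k$ and $\Delta=4n+2\le32k$. Let $E$ be the dual of the space of complex forms of degree $\Delta$ in $d$ variables, and let $\mathrm{ev}_y\in E$ be evaluation at $y\in\mathbb C^d$. Define
$$F(y_1,\dots,y_m)=\sum_{j=1}^m\mathrm{ev}_{y_j}.$$
Let $W$ be the Zariski closure of $F(\mathbb C^{md})$. It is irreducible and contains $0$.

**Step 1: $\Sigma_m$ lies in a linear image of $W$.** For nonzero $y=(y^0,y')\in\mathbb R\times\mathbb R^{d-1}$, put
$$w(y)=\big(2y^0y',\ |y'|^2-(y^0)^2\big)/|y|^2 .$$
This maps the unit sphere onto $\mathbb S^{d-1}$. If $h$ is a polynomial of degree at most $n$, then $|y|^{2n}h(w(y))$ is a form of degree $2n$.

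Let $(Y_i)$ be an orthonormal basis of $\bigoplus_{\ell\in B}\mathcal Y_\ell$. The function $v\mapsto\langle Z_v,Y_i\rangle$ is a polynomial of degree at most $n$. So $\psi_i(y)=|y|^\Delta\langle Z_{w(y)},Y_i\rangle$ is a form of degree $\Delta$.

The complex linear map $U\xi=\sum_i\xi(\psi_i)Y_i$ sends $\mathrm{ev}_y$ to $Z_{w(y)}$ for real unit $y$. Since $c\,\mathrm{ev}_y=\mathrm{ev}_{c^{1/\Delta}y}$ for every $c\in\mathbb C$, we have $\Sigma_m\subset U(W)$.

**Step 2: $\dim W=md$.** The substitution in Step 1 is injective on polynomials restricted to the sphere. So the forms of degree $2n$ have dimension at least $D_n\ge N_K\ge m$. We can therefore choose real points $y_j$ and real forms $L_j$ of degree $2n$ with $L_j(y_i)=\delta_{ij}$.

Given $u$, take a quadratic form $Q$ with $\nabla Q(y_j)=u$. The form $L_j^2Q$ has degree $\Delta$, and its gradient vanishes at $y_i$ for $i\ne j$. By Euler's identity, its gradient at $y_j$ is
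$$u+(u^Ty_j)\nabla L_j(y_j).$$
As a linear function of $u$, this has determinant $1+y_j^T\nabla L_j(y_j)=1+2n\ne0$. Hence the map $\psi\mapsto(\nabla\psi(y_j))_{j\le m}$ is onto. Its transpose is the differential of $F$ at $(y_1,\dots,y_m)$, which is therefore injective.

**Step 3: the degree of $W$.** By Step 2, there is a dense Zariski open subset of $W$ over which the fibers of $F$ are finite and nonempty. After shrinking it, these fibers consist of tuples of nonzero, pairwise non-proportional vectors. Permuting the vectors and multiplying them by $\Delta$-th roots of unity shows that each such fiber has at least $m!\,\Delta^m$ points.

A generic affine subspace of codimension $md$ meets $W$ in $\deg W$ points, all in this open subset. Its preimage under $F$ is finite, and is defined by $md$ equations of degree at most $\Delta$ in $md$ unknowns. Bézout's theorem gives
$$\deg W\le\frac{\Delta^{md}}{m!\,\Delta^m}\le\Big(\frac{e\,\Delta^{d-1}}m\Big)^m\le e^{m(1+R(m))}.$$

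**Step 4: comparison of volumes.** The set $S$ is finite. Choose one preimage in $W$ for each of its points. Fix any Hermitian norm $|\cdot|$ on $E$, and equip $E$ with the Hermitian norm $(\|U\xi\|^2+\gamma|\xi|^2)^{1/2}$. For small $\gamma>0$, the preimages have norm at most $2$, and they remain $\varepsilon$-separated.

The open balls of radius $\varepsilon/2$ around them are disjoint and lie in $B(0,5/2)$. The volume bounds give $|S|\le(5/\varepsilon)^{2md}\deg W$. ∎

## Appendix C Missing proofs of Section 5

**Proof of Lemma 11.** We mark the dimension by a superscript. Put $\lambda_\ell=\ell(\ell+d-2)$. The Legendre equation reads
$$\big((1-t^2)p_d\hat P_\ell'\big)'=-\lambda_\ell\,p_d\hat P_\ell.$$
Moreover,
$$(1-t^2)p_d=\frac{d-1}d\,p_{d+2},\qquad \hat P_\ell'=\Big(\frac{d\lambda_\ell}{d-1}\Big)^{1/2}\hat P_{\ell-1}^{(d+2)}.$$
Integration by parts gives, for $\ell\ge1$ and absolutely continuous $g$ with $g'\in L^2$,
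$$a_\ell^{(d)}(g)=\frac{d-1}{d\,\lambda_\ell}\,a_{\ell-1}^{(d+2)}(g').\tag{11}$$
Hence, for $\ell>\alpha$,
$$a_\ell^{(d)}\big((t-b)_+^\alpha\big)\asymp(\ell(\ell+d))^{-\alpha}\,a_{\ell-\alpha}^{(d+2\alpha)}(1_{t>b}).$$
It therefore suffices to treat $\alpha=0$.

For $b=0$, the Legendre equation gives $\hat g_\ell=p_d(0)\hat P_\ell'(0)/\lambda_\ell$, which vanishes for even $\ell\ge2$. For $\ell=2j+1$, the values at zero and the norms of the Gegenbauer polynomials give (compare Bach, 2017, Appendix D)
$$a_\ell(1_{t>0})=\frac{p_d(0)}{\lambda_\ell}\cdot\frac{(2j+\frac d2)\,\Gamma(j+\frac12)\,\Gamma(j+\frac d2)}{\pi\,\Gamma(j+1)\,\Gamma(j+\frac{d+1}2)}\asymp\frac{\sqrt d}{\ell\sqrt{\ell(\ell+d)}}.$$
Here we used $\Gamma(x+\frac12)/\Gamma(x)\asymp\sqrt x$ for $x\ge\frac12$. This proves the first claim.

For general $b$, let $g=1_{t>b}$, and let $(x,x')$ be a uniformly random pair of points at angle $\theta\le\pi/2$. A spherical cap meets each great circle in an arc, so it contains exactly one of $x,x'$ with probability at most $\theta/\pi$. Expanding in spherical harmonics,
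$$2\sum_\ell a_\ell(g)\big(1-P_\ell(\cos\theta)\big)=\mathbb E\big(g_v(x)-g_v(x')\big)^2\le\theta/\pi .$$

For $\alpha=0$ we have $T(k)\asymp\min\{k^{-1/2},\sqrt d/k\}$. Choose $\sin\theta=CT(k)$ with a large absolute constant $C$. Lemma 2 with $z=1/64$ gives $|P_\ell(\cos\theta)|\le1/2$ for all $\ell\ge k$. Hence $\sum_{\ell\ge k}a_\ell(g)\le\theta/\pi\lesssim T(k)$. If $CT(k)>1$, the same bound follows from $\sum_\ell a_\ell(g)\le1$. ∎
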